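# The Efficiency of Bootstrapping in Temporal Difference Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we compare the errors of TD($\lambda$) and Monte Carlo policy evaluation on each individual problem. For tabular problems we prove that the asymptotic covariance of LSTD($\lambda$) and of averaged TD($\lambda$) is nondecreasing in $\lambda$, and that plain TD($\lambda$) has, at every state, no more asymptotic variance than Monte Carlo. For finite horizons we order the batch estimates at every sample size and under every convex loss, and prove a nearly tight comparison for incremental updates. We also characterize the linear features for which the asymptotic ordering holds.

## 1. Introduction

In Reinforcement Learning, the value of a state may be estimated by averaging the returns observed from it, or by *bootstrapping* from the estimates of later states. The Temporal Difference method TD($\lambda$) (Sutton, 1988) interpolates between full bootstrapping at $\lambda=0$ and Monte Carlo (MC) estimation at $\lambda=1$.

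It is widely believed that lowering $\lambda$ lowers the variance of the resulting estimate. Sutton (1999) lists the efficiency of bootstrapping among the open theoretical questions of the field, and Sutton & Barto (2018, Section 6.2) describe the comparison of TD with MC as open. We study four precise forms of the question.

(a) Does the asymptotic covariance of least squares or averaged TD($\lambda$) grow with $\lambda$?

(b) Given the same step sizes, is TD($\lambda$) more accurate than MC?

(c) Does an ordering hold at every finite sample size?

(d) For which linear features does the ordering survive?

Earlier comparisons of actual errors concern the endpoint $\lambda=0$. Grünewälder & Obermayer (2011) showed that batch TD(0) is the optimal unbiased estimator on acyclic problems, and gave counterexamples to an unconditional ordering of TD and MC. Cheikhi & Russo (2023) computed the asymptotic advantage of batch TD(0) over MC.

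For intermediate $\lambda$, there are error bounds that depend on $\lambda$ (Kearns & Singh, 2000; Tagorti & Scherrer, 2015; Chen et al., 2021), formulas that can be evaluated on a given chain (Singh & Dayan, 1998; Konda, 2002), and results on the variance of a single target (Daley et al., 2024). These do not order the estimates themselves. The difficulty is that $\lambda$ changes both the noise in the updates and the linear system through which this noise passes.

Our asymptotic analysis rests on the following observation. The eligibility trace is a cumulative reward of the *time reversed* chain, so its first two moments satisfy linear Bellman equations. The first moment determines the linear system and the second determines the noise. When the two are combined, all matrix factors that depend on $\lambda$ cancel, leaving a power series in $\lambda^2$ with positive semidefinite coefficients.

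This answers (a), and the asymptotic form of (b), affirmatively for every ergodic tabular problem. For (c), we prove an exact ordering of the batch estimates on finite horizon problems. We also give an incremental algorithm whose mean squared error never exceeds $e^\epsilon$ times that of MC, and which is asymptotically equivalent to batch TD($\lambda$). With cycles, no such finite sample comparison holds, even up to a constant. For (d), the answer is that the features must be closed under the reversed chain. The usual Bellman completeness condition does not suffice.

Section 2 sets up the problem, and Section 3 contains the asymptotic comparisons. Section 4 treats finite samples and Section 5 function approximation. Section 6 gives examples that delimit the results, and Section 7 concludes.

## 2. Framework and Background

A fixed policy induces a Markov reward process on a finite set $X$ with transition matrix $P$. Given the past, the law of $(r_t,x_{t+1})$ depends only on $x_t$, and rewards are bounded. For a discount factor $\gamma\in(0,1)$, let
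$$V(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,x_0=x\Big],\qquad \delta_t=r_t+\gamma V(x_{t+1})-V(x_t),\qquad \sigma^2(x)=\mathbb E[\delta_t^2\mid x_t=x].$$
Each state has a feature vector $\phi(x)\in\mathbb R^d$, and we write $\phi_t=\phi(x_t)$. The *tabular* case is $\phi(x)=e_x$, the unit vector of $x$. The next two assumptions are in force in Sections 2, 3 and 5.

**Assumption 1.** The chain is irreducible and aperiodic, with stationary distribution $\mu$.

**Assumption 2.** The vectors $\phi(x)$ span $\mathbb R^d$, and $V(x)=\phi(x)^T\theta^*$ for some $\theta^*$.

Under Assumption 2, all values of $\lambda$ estimate the same vector. Put $\beta=\gamma\lambda$ and define
$$z_t=\phi_t+\beta z_{t-1},\quad z_{-1}=0,\qquad \delta_t(\theta)=r_t+(\gamma\phi_{t+1}-\phi_t)^T\theta .$$
The LSTD($\lambda$) estimate $\hat\theta_T$ (Boyan, 2002) solves $\sum_{t<T}z_t\delta_t(\theta)=0$. The TD($\lambda$) iterates are $\theta_{t+1}=\theta_t+\alpha_tz_t\delta_t(\theta_t)$, with average $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$. For $\lambda=1$ these are the least squares and incremental forms of every-visit MC.

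Taking expectations for the stationary chain with an infinite past, let
$$A_\lambda=\mathbb E[z_t(\phi_t-\gamma\phi_{t+1})^T],\qquad \Gamma_\lambda=\mathbb E[\sigma^2(x_t)z_tz_t^T].$$
If $\Phi$ has rows $\phi(x)^T$ and $D=\mathrm{diag}(\mu)$, then
$$A_\lambda=\Phi^TD(I-\beta P)^{-1}(I-\gamma P)\Phi=\Phi^TD(I-P_\lambda)\Phi,\qquad P_\lambda=(\gamma-\beta)P(I-\beta P)^{-1}.\tag{1}$$
The matrix $P_\lambda$ is nonnegative, and its norm on $L^2(\mu)$ is at most $(\gamma-\beta)/(1-\beta)<1$. Hence $A_\lambda+A_\lambda^T\succ0$ (Tsitsiklis & Van Roy, 1997), and we may define $\Sigma_\lambda$ and $S_\lambda$ by
$$\Sigma_\lambda=A_\lambda^{-1}\Gamma_\lambda A_\lambda^{-T},\qquad A_\lambda S_\lambda+S_\lambda A_\lambda^T=\Gamma_\lambda .$$

**Proposition 3.** Let $\alpha_t=a(t+1)^{-\omega}$ with $a>0$ and $\omega\in(1/2,1)$. Then $\sqrt T(\hat\theta_T-\theta^*)$ and $\sqrt T(\bar\theta_T-\theta^*)$ converge in law to $\mathcal N(0,\Sigma_\lambda)$, and $(\theta_T-\theta^*)/\sqrt{\alpha_T}$ converges in law to $\mathcal N(0,S_\lambda)$.

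Limit theorems of this kind are standard (Polyak & Juditsky, 1992; Konda, 2002). Appendix A gives a proof for completeness. Our task is to determine how $\Sigma_\lambda$ and $S_\lambda$ depend on $\lambda$.

## 3. The Asymptotic Covariance as a Function of $\lambda$

Let $\bar P(y|x)=\mu(y)P(x|y)/\mu(x)$ be the reversed kernel. Thus $(\bar Pf)(x)=\mathbb E[f(x_{t-1})\mid x_t=x]$ for vector or matrix valued $f$. For the stationary chain, define
$$m(x)=\mathbb E[z_t\mid x_t=x],\qquad M(x)=\mathbb E[z_tz_t^T\mid x_t=x].$$
The following equations are a vector form, for the reversed chain, of the joint equations for the first two moments of a return (Sobel, 1982; Tamar et al., 2013). The function $m$ is the expected trace of van Hasselt et al. (2021).

**Proposition 4.** We have
$$m=\phi+\beta\bar Pm,\qquad M=\phi\phi^T+\beta\phi(\bar Pm)^T+\beta(\bar Pm)\phi^T+\beta^2\bar PM,\tag{2}$$
$$A_\lambda=\mathbb E_\mu[m(\phi-\gamma P\phi)^T],\qquad \Gamma_\lambda=\mathbb E_\mu[\sigma^2M].\tag{3}$$

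*Proof.* Given $x_{t-1}$, the trace $z_{t-1}$ is independent of $x_t$. Taking conditional moments in $z_t=\phi_t+\beta z_{t-1}$ gives (2). Similarly, $z_t$ is independent of $x_{t+1}$ given $x_t$, which gives (3). ∎

### 3.1. Least Squares and Averaged Estimates

**Definition 5.** The features are *backward closed* if there is a matrix $K$ such that $(\bar P\phi)(x)=K\phi(x)$ for all $x$.

Tabular features are always backward closed. Let $\Xi(x)=\mathrm{Cov}(\phi_{t-1}\mid x_t=x)$, which measures the uncertainty about the predecessor of $x$.

**Theorem 6.** Let the features be backward closed. Then
$$\Sigma_\lambda=\Sigma_0+\sum_{k\ge1}(\gamma\lambda)^{2k}C_k,\qquad C_k=A_0^{-1}\,\mathbb E_\mu[\sigma^2\,\bar P^{k-1}\Xi]\,A_0^{-T}\succeq0 .$$
In particular, $\Sigma_\lambda\preceq\Sigma_{\lambda'}$ whenever $\lambda\le\lambda'$, and $\Sigma_\lambda\preceq(1-\lambda^2)\Sigma_0+\lambda^2\Sigma_1$.

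*Proof.* The functions $K^k\phi=\bar P^k\phi$ are uniformly bounded and the features span $\mathbb R^d$. So the powers of $K$ are bounded, and $\Psi=(I-\beta K)^{-1}$ exists. By (2) and (3),
$$m=\sum_{k\ge0}\beta^k\bar P^k\phi=\Psi\phi,\qquad A_\lambda=\Psi A_0 .$$
Let $U=M-mm^T$. Subtracting the outer square of the first equation in (2) from the second gives
$$U=\beta^2\bar PU+\beta^2\big[\bar P(mm^T)-(\bar Pm)(\bar Pm)^T\big]=\beta^2\bar PU+\beta^2\Psi\Xi\Psi^T .$$
Iterating this equation, we obtain
$$M=\Psi\Big[\phi\phi^T+\sum_{k\ge1}\beta^{2k}\bar P^{k-1}\Xi\Big]\Psi^T .$$
The factors $\Psi$ cancel in $\Sigma_\lambda=A_0^{-1}\Psi^{-1}\mathbb E_\mu[\sigma^2M]\Psi^{-T}A_0^{-T}$, which proves the expansion. Both inequalities follow term by term. ∎

The variance of every linear functional of the estimate, such as a value or a difference of values, is therefore either constant or strictly increasing in $\lambda$.

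### 3.2. The Last Iterate

The cancellation above does not take place in the Lyapunov equation for $S_\lambda$. We instead compare $S_\lambda$ with $\Sigma_\lambda$, using the signs of the entries of $A_\lambda$.

**Lemma 7.** Let $A$ have nonpositive off-diagonal entries, with $A+A^T\succ0$. Let $A^{-1}$ and the symmetric matrix $\Gamma$ have nonnegative entries. If $AS+SA^T=\Gamma$, then for every index $s$,
$$S(s,s)\le\frac{(A^{-1}\Gamma A^{-T})(s,s)}{2A^{-1}(s,s)} .$$

*Proof.* Let $a(t)=e^{-A^Tt}e_s$ and $u_x=(\int_0^\infty a_x^2\,dt)^{1/2}$. Note that $u_s>0$. By the Cauchy–Schwarz inequality,
$$S(s,s)=\int_0^\infty a^T\Gamma a\,dt\le u^T\Gamma u .$$
Multiplying $\dot a_x=-\sum_yA(y,x)a_y$ by $a_x$ and integrating gives
$$\sum_yA(y,x)\int_0^\infty a_xa_y\,dt=\tfrac12\mathbb 1\{x=s\}.$$
Since $A(y,x)\le0$ for $y\ne x$, Cauchy–Schwarz yields $u_x(A^Tu)_x\le\frac12\mathbb 1\{x=s\}$. If $u_x=0$, then $(A^Tu)_x\le0$ by the signs alone. Hence
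$$A^Tu\le e_s/(2u_s).\tag{4}$$
Let $g=A^{-T}e_s\ge0$. Applying $A^{-T}$ to (4) and reading coordinate $s$ gives $0<u_s^2\le g_s/2$.

Now put $w=u-(u_s/g_s)g$. Then $w_s=0$, and $(A^Tw)_x\le0$ for $x\ne s$. The positive and negative parts of $w$ have disjoint supports, so
$$0\ge w_+^TA^Tw=w_+^TA^Tw_+-w_+^TA^Tw_-\ge w_+^TA^Tw_+ .$$
Thus $w_+=0$, that is, $0\le u\le(u_s/g_s)g$. We conclude that
$$u^T\Gamma u\le(u_s/g_s)^2g^T\Gamma g\le g^T\Gamma g/(2g_s).\qquad∎$$

Let $\nu(x)=(I-\gamma P)^{-1}(x,x)$ be the discounted number of visits to $x$, starting from $x$. Irreducibility gives $\nu(x)>1$.

**Theorem 8.** In the tabular case, for every state $x$ and every $\lambda\in[0,1]$,
$$S_\lambda(x,x)\le\frac{\mu(x)\Sigma_\lambda(x,x)}{2(\lambda+(1-\lambda)\nu(x))}\le\frac{S_1(x,x)}{\lambda+(1-\lambda)\nu(x)} .$$

*Proof.* By (1), $A_\lambda=D(I-P_\lambda)$ has nonpositive off-diagonal entries, and
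$$A_\lambda^{-1}=\big(\lambda I+(1-\lambda)(I-\gamma P)^{-1}\big)D^{-1}$$
is nonnegative. Tabular traces are nonnegative, so $\Gamma_\lambda$ is too. Lemma 7 gives the first inequality. Since $A_1=D$, we have $S_1(x,x)=\mu(x)\Sigma_1(x,x)/2$, and Theorem 6 gives the second. ∎

For $\lambda<1$, TD($\lambda$) is thus strictly better than MC at every state where MC has positive variance. Both inequalities are equalities for a chain with one state.

## 4. Finite Sample Comparisons

We now consider undiscounted episodes of length $H$. The states are partitioned into layers $X_1,\dots,X_H$, followed by a terminal state of value zero. We observe $n$ independent and identically distributed episodes $(x_{i,h},r_{i,h})_{h\le H}$. Let $I_x$ be the set of episodes that visit $x$, and let $N(x)=|I_x|$. We define $V$, $\delta_{i,h}$ and $\sigma^2$ as before, with $\gamma=1$, and write $\mathrm{Var}(x)$ for the variance of the return from $x$.

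### 4.1. Batch TD($\lambda$)

Here we allow $\lambda$ to depend on the state. Starting from $Y_{i,H+1}=0$, define for $h=H,\dots,1$ and $x\in X_h$
$$G_{i,h}=r_{i,h}+Y_{i,h+1},\qquad \hat V_\lambda(x)=\frac1{N(x)}\sum_{i\in I_x}G_{i,h},$$
$$Y_{i,h}=(1-\lambda(x))\hat V_\lambda(x)+\lambda(x)G_{i,h}\quad(i\in I_x).$$
Unvisited states receive a fixed default value. This is tabular LSTD($\lambda$), and $\hat V_1$ is the sample mean of the returns. Every acyclic problem can be put in this form by inserting dummy states with $\lambda=1$.

**Theorem 9.** For every $n$, every convex $\ell:\mathbb R^X\to\mathbb R$, and all $\lambda,\lambda':X\to[0,1]$ with $\lambda\le\lambda'$,
$$\mathbb E\,\ell(\hat V_\lambda)\le\mathbb E\,\ell(\hat V_{\lambda'}).$$
This also holds conditionally on the visit counts. For constant $\lambda$, the matrix $\mathbb E(\hat V_\lambda-V)(\hat V_\lambda-V)^T$ is a polynomial in $\lambda^2$ with positive semidefinite coefficients.

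*Proof.* Fix $y\in X_h$. To *splice* the data at $y$, draw a uniform permutation $\pi$ of $I_y$. For each $i\in I_y$, join the part of episode $i$ up to $y$ with the part of episode $\pi(i)$ after $y$. By the Markov property, splicing preserves the law of the data. It also preserves the counts. For a function $F$ of the data, let $Q_yF$ denote its average over splices at $y$.

Splicing only reindexes the data from layer $h$ onward. It therefore leaves the estimates in these layers unchanged, and replaces $G_{i,h}$ by $G_{\pi(i),h}$ for $i\in I_y$. The average of $G_{\pi(i),h}$ over $\pi$ is $\hat V_\lambda(y)$. The estimates in earlier layers are affine functions of $(Y_{i,h})_i$, with coefficients that depend on neither $\pi$ nor $\lambda(y)$.

Write $\lambda^{y}$ for $\lambda$ with its $y$ coordinate set to zero. We have shown that
$$\hat V_\lambda\text{ is affine in }\lambda(y),\qquad Q_y\hat V_\lambda=\hat V_{\lambda^y},\qquad \hat V_{\lambda^y}\text{ is unchanged by splicing at }y.\tag{5}$$

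Suppose that $\lambda$ and $\lambda'$ differ only at $y$, with $\lambda(y)=t\lambda'(y)$. By (5),
$$\hat V_\lambda=t\hat V_{\lambda'}+(1-t)Q_y\hat V_{\lambda'} .$$
Jensen's inequality and the invariance of the law give the first claim, with or without conditioning on the counts. The general case follows by changing one state at a time.

For the last claim, expand $\hat V_\lambda-V=\sum_{J\subseteq X}F_J\prod_{y\in J}\lambda(y)$. Comparing coefficients in (5) shows that $Q_yF_J=0$ if $y\in J$, and that $F_J$ is unchanged by splicing at $y$ otherwise. If $y\in J\setminus J'$, then
$$\mathbb E[F_JF_{J'}^T]=\mathbb E[(Q_yF_J)F_{J'}^T]=0 .$$
For constant $\lambda$, the error matrix is therefore $\sum_J\lambda^{2|J|}\mathbb E[F_JF_J^T]$. ∎

Averaging over splices at all states is the Rao–Blackwell step behind the result of Grünewälder & Obermayer (2011). The proof shows that TD($\lambda$) performs this step partially, and the resulting expansion is analogous to the decomposition of Efron & Stein (1981). Only the affine form of the backup was used, so the theorem also covers discounting and per-step importance weights.

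### 4.2. Incremental TD($\lambda$)

The incremental algorithm keeps a table $v$ and uses a constant $\lambda$. In episode $i$ it forms the targets
$$G_{i,h}=r_{i,h}+(1-\lambda)v(x_{i,h+1})+\lambda G_{i,h+1},\qquad G_{i,H+1}=0 .$$
At the $j$th visit to $x=x_{i,h}$, it sets $v(x)\leftarrow v(x)+\alpha_j(G_{i,h}-v(x))$.

The *forward* version computes all targets from the table held before the episode. Since no state repeats within an episode, this is ordinary TD($\lambda$). The *sweeping* version processes $h=H,\dots,1$ and uses the freshly updated values.

We write $b_j=1/\alpha_j$ and assume that, for some $\eta\in[0,1]$,
$$b_j\ge1,\qquad b_{j+1}-b_j\le\eta.\tag{6}$$
Let $W$ be the matrix that maps $(g_1,\dots,g_N)$ to $(e_1,\dots,e_N)$, where $e_0=0$ and $e_j=e_{j-1}+\alpha_j(g_j-e_{j-1})$. The next lemma is a form of Cartlidge's (1978) extension of Hardy's inequality.

**Lemma 10.** Under (6), $\|W\|_2\le(1-\eta/2)^{-1}$ for every $N$.

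*Proof.* Since $g_j=b_je_j-(b_j-1)e_{j-1}$, we have
$$g_je_j\ge\tfrac12(b_j+1)e_j^2-\tfrac12(b_j-1)e_{j-1}^2 .$$
Summing over $j$ gives $\|g\|\,\|e\|\ge\sum_jg_je_j\ge(1-\eta/2)\|e\|^2$. ∎

**Theorem 11.** Let (6) hold, and put $\kappa=\lambda+(1-\lambda)/(1-\eta/2)$. Consider either the sweeping version with $\alpha_1=1$ and any initial table, or either version started at $V$. Let $G_1,\dots,G_N$ be the targets of $x\in X_h$, where $N=N(x)$. For any weights $c_1,\dots,c_N$ determined by $N$,
$$\mathbb E\Big[\Big(\sum_jc_j(G_j-V(x))\Big)^2\,\Big|\,N\Big]\le\kappa^{2(H-h)}\,\mathrm{Var}(x)\sum_jc_j^2 .$$
Equality holds for MC, where $\kappa=1$.

*Proof.* Let $g_k=(G_{i,k}-V(x_{i,k}))_{i\le n}$ and $\delta_k=(\delta_{i,k})_{i\le n}$. In each of the stated cases, the errors of the iterates at a state are obtained by applying $W$ to the errors of its targets. Hence
$$g_H=\delta_H,\qquad g_k=\delta_k+B_{k+1}g_{k+1},$$
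where $B_{k+1}$ is block diagonal with respect to the sets $I_y$, $y\in X_{k+1}$. In the sweeping version its blocks are $\lambda I+(1-\lambda)W$. In the forward version, $W$ is followed by a shift of one position, which does not increase the norm. By Lemma 10, every block has norm at most $\kappa$.

Let $a_h\in\mathbb R^n$ carry the weights $c_j$ on $I_x$ and vanish elsewhere, and let $a_{k+1}=B_{k+1}^Ta_k$. The error of interest is $a_h^Tg_h=\sum_{k\ge h}a_k^T\delta_k$.

Reveal all $n$ episodes together, one layer at a time. Once the states of layer $k$ are revealed, $a_k$ is known. The coordinates of $\delta_k$ are then independent and centered, with variances $\sigma^2(x_{i,k})$. Therefore
$$\mathbb E[(a_h^Tg_h)^2\mid N]=\sum_{k\ge h}\sum_{y\in X_k}q(y)\sigma^2(y),\qquad q(y)=\mathbb E\Big[\sum_{i\in I_y}a_k(i)^2\,\Big|\,N\Big].$$
For $y'\in X_{k+1}$, the bound on its block gives
$$q(y')\le\kappa^2\,\mathbb E\Big[\sum_ia_k(i)^2\mathbb 1\{x_{i,k+1}=y'\}\,\Big|\,N\Big]=\kappa^2\sum_{y\in X_k}q(y)P(y'|y).$$
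By induction, the mean squared error is at most
$$\|c\|^2\sum_{k\ge h}\kappa^{2(k-h)}\,\mathbb E[\sigma^2(x_k)\mid x_h=x].$$
Orthogonality of the TD errors along an episode gives $\sum_{k\ge h}\mathbb E[\sigma^2(x_k)\mid x_h=x]=\mathrm{Var}(x)$, and the bound follows. When $\lambda=1$, each $B_k$ is the identity and all steps are equalities. ∎

Taking $c$ to be the last row of $W$ compares the last iterates of TD($\lambda$) and MC. For a constant step size we may take $\eta=0$, so that $\kappa=1$.

With a constant step size, the difference between two runs on the same data stays bounded. By backward induction on the layers, it tends to zero almost surely at every reachable state. Thus, *for every constant step size in $(0,1]$ and every initial table, the steady state mean squared error of ordinary TD($\lambda$) is at most that of MC at every reachable state*.

We can also compete with the sample mean $\hat V_1$. Let $\bar V(x)$ be the running mean of the targets of $x$, which requires one more table. As in Jin et al. (2018), we slow the decay of the step sizes according to the horizon.

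**Theorem 12.** Let $\epsilon\in(0,1]$, and run the sweeping version with $\alpha_j=(1+2\epsilon(j-1)/H)^{-1/2}$. For every $n$ and $x$, on the event $N(x)\ge1$,
$$\mathbb E[(\bar V(x)-V(x))^2\mid N(x)]\le e^\epsilon\,\mathbb E[(\hat V_1(x)-V(x))^2\mid N(x)].$$
Moreover, $\bar V(x)-\hat V_\lambda(x)=O_P(n^{-3/4})$ at every reachable state.

The proof is in Appendix B. With $O(|X|)$ memory, this algorithm has the limit law of batch TD($\lambda$), and at no sample size does it lose more than a factor $e^\epsilon$ to MC.

## 5. Backward Closure as a Necessary Condition

We return to the setting of Section 2. Features are called *Bellman complete* if $P\phi=F\phi$ for some matrix $F$. The next theorem shows that the ordering is governed by Definition 5 instead.

**Theorem 13.** Fix $P$ and spanning features with $\phi(x)\ne0$ for all $x$. The following are equivalent.

(i) The features are backward closed.

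(ii) For every $\gamma\in(0,1)$ and every reward law satisfying Assumption 2, $\Sigma_\lambda$ is nondecreasing in $\lambda$ in the semidefinite order.

For Bellman complete features, the equivalence holds for each fixed $\gamma$.

*Proof.* Theorem 6 shows that (i) implies (ii). For the converse, put
$$A'=\mathbb E_\mu[(\bar P\phi)(\phi-\gamma P\phi)^T],\qquad L_\gamma=A'A_0^{-1},\qquad f_\gamma=\bar P\phi-L_\gamma\phi .$$
Expanding (2) and (3) at $\beta=0$ gives $A_0A_\lambda^{-1}=I-\beta L_\gamma+O(\beta^2)$, and then
$$A_0(\Sigma_\lambda-\Sigma_0)A_0^T=\beta\,\mathbb E_\mu[\sigma^2(f_\gamma\phi^T+\phi f_\gamma^T)]+O(\beta^2).$$
Let the reward be an independent fair sign at one state $x$, and zero elsewhere. Then $V=0$, so Assumption 2 holds, and (ii) implies
$$f_\gamma(x)\phi(x)^T+\phi(x)f_\gamma(x)^T\succeq0.\tag{7}$$
As $\gamma\to0$, the matrix $L_\gamma$ tends to $K=\mathbb E_\mu[(\bar P\phi)\phi^T]\,\mathbb E_\mu[\phi\phi^T]^{-1}$. So (7) holds at every state with $f=\bar P\phi-K\phi$ in place of $f_\gamma$.

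By the definition of $K$, $\mathbb E_\mu[f\phi^T]=0$. These positive semidefinite matrices therefore average to zero, and each must vanish. Since $\phi(x)\ne0$, this forces $f(x)=0$, which is (i).

If $P\phi=F\phi$, the factor $(I-\gamma F)^T$ cancels in $A'A_0^{-1}$. Then $L_\gamma=K$ for every $\gamma$, and no limit is needed. ∎

To illustrate, take states $a,b,c$. State $a$ moves to $b$, while each of $b$ and $c$ moves to $a$ or $c$ with equal probability. The indicators of $\{a\}$ and $\{b,c\}$ are Bellman complete. They are not backward closed, because the predecessor of $b$ is always $a$ and the predecessor of $c$ never is. Monotonicity therefore fails on this chain for every $\gamma$ and a suitable reward.

## 6. Examples

The following examples show how large the gain can be, and why the restrictions in our theorems are needed.

**The size of the gain.** Let $H=2$, with $k$ equally likely initial states. All lead, with zero reward, to one state whose reward has variance one. For an initial state with $N\ge1$ visits, the mean squared error of batch TD($\lambda$) is
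$$\frac1n+\lambda^2\Big(\frac1N-\frac1n\Big).$$
Its ratio to that of MC tends to $1/k+\lambda^2(1-1/k)$.

**Cycles.** It is known that cycles can reverse finite sample comparisons (Singh & Sutton, 1996; Grünewälder & Obermayer, 2011). In fact no constant factor is possible. Let episodes start at $y$, which moves to $x$ with probability $p$ and otherwise terminates. State $x$ returns to $y$ with reward one, and all other rewards are zero. Then $V(x)=1/(1-p)$.

Fix $n$ and condition on $x$ being visited. If it is visited $N$ times in total, batch TD(0) returns $1+N/n$, so its error is at least $1/n-p/(1-p)$. The MC estimate lies between $1$ and the largest number of visits in one episode. An episode has at least $k$ visits with probability $p^k$, so the conditional mean squared error of MC is $O(p)$. The ratio of the mean squared errors diverges as $p\to0$.

The same happens for online TD(0) with a fixed step size $\alpha\in(0,1]$, started at $V$. Throughout the run, $v(x)\ge1$ and $v(y)\ge0$. The transition into $x$ makes $v(y)\ge\alpha$, so each update of $x$ leaves $v(x)\ge1+\alpha^2$. After any given number of updates, the MC estimate is a fixed convex combination of $V(x)$ and returns of variance $p/(1-p)^2$. Its mean squared error again tends to zero with $p$.

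**Step sizes.** The exponential factor in Theorem 11 is nearly attained.

**Proposition 14.** Let $H\ge2$, $\eta\in(0,1]$ and $\alpha_j=1/(1+\eta(j-1))$. Consider a deterministic path whose only nonzero reward is the last one, with mean zero and variance one. At the first state, the ratio of the last iterate mean squared errors of sweeping TD(0) and MC has limit inferior at least $\kappa^{2(H-1)}/(2\sqrt{H-1})$.

The proof is in Appendix C.

**Other multistep returns.** Theorem 6 depends on the geometric weights of the trace. Take two states that are swapped with probability $(1+\gamma)/2$, the feature $\phi=\pm1$, and independent fair signs as rewards. Here $K=-\gamma$, and Theorem 6 gives $\Sigma_1=1/(1+\gamma^2)$.

Two-step LSTD has the trace $\phi_t+\gamma\phi_{t-1}$, for which $A=1-\gamma^4$ and $\Gamma=1-\gamma^2$. Its asymptotic variance $\Gamma/A^2$ exceeds that of MC by the factor $1/(1-\gamma^4)$.

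## 7. Conclusion

We have shown that in tabular policy evaluation, lowering $\lambda$ never increases the error of the least squares estimate. This holds asymptotically on all ergodic chains, and at every sample size on acyclic ones. Incremental TD($\lambda$) admits corresponding comparisons with MC, and backward closure determines which features preserve the asymptotic ordering.

Two effects lie outside these theorems, and either may favor a large $\lambda$. One is approximation error when Assumption 2 fails (Tsitsiklis & Van Roy, 1997). The other is the transient of the forward algorithm from an inaccurate initial table (Singh & Dayan, 1998). In addition, our last iterate results compare each $\lambda$ with $\lambda=1$, and we make no claim of monotonicity between intermediate values. Extending the finite sample ordering to control, where the backup is no longer affine, remains open.

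# Supplementary Material

## A. Proof of Proposition 3

We use the martingale central limit theorem in the following form (Hall & Heyde, 1980). Suppose that the increments of a martingale array are bounded by constants tending to zero, and that its total conditional covariance converges in probability to a constant matrix. Then its sums converge in law to the centered Gaussian with that covariance.

Drop the index $\lambda$, let $\mathcal F_t=\sigma(x_0,r_0,\dots,x_t)$, and put
$$\xi_t=z_t\delta_t,\qquad A^{(t)}=z_t(\phi_t-\gamma\phi_{t+1})^T,\qquad \Gamma^{(t)}=\sigma^2(x_t)z_tz_t^T .$$
These are bounded, and $\xi_t$ is a martingale difference with conditional covariance $\Gamma^{(t)}$.

Truncating the trace to its last $k/2$ terms and using geometric mixing, we find $\rho<1$ such that, for $Y\in\{A,\Gamma\}$,
$$\|\mathbb E[Y^{(t+k)}\mid\mathcal F_t]-Y\|\le C\rho^k .$$
Expanding the square, it follows that for deterministic linear maps $\mathcal L_t$,
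$$\mathbb E\Big\|\sum_t\mathcal L_t(Y^{(t)}-Y)\Big\|^2\le C\sum_t\|\mathcal L_t\|^2.\tag{8}$$
In particular, the averages of $A^{(t)}$ and $\Gamma^{(t)}$ converge in probability to $A$ and $\Gamma$. Hence $T^{-1/2}\sum_{t<T}\xi_t\Rightarrow\mathcal N(0,\Gamma)$. The claim for LSTD follows from $\hat\theta_T-\theta^*=(\sum_tA^{(t)})^{-1}\sum_t\xi_t$.

**Linearization.** For TD, the error $e_t=\theta_t-\theta^*$ satisfies $e_{t+1}=e_t+\alpha_t(\xi_t-A^{(t)}e_t)$. Define
$$R_t=\sum_{k\ge0}\big(\mathbb E[A^{(t+k)}\mid\mathcal F_t]-A\big),\qquad Z_t=A^{(t)}-A+R_{t+1}-R_t,\qquad y_t=(I-\alpha_tR_t)e_t .$$
Both $R_t$ and $Z_t$ are bounded, and $\mathbb E[Z_t\mid\mathcal F_t]=0$. Since $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$, substitution gives
$$y_{t+1}=(I-\alpha_tA)y_t+\alpha_t(\xi_t-Z_te_t)+O\big(\alpha_t^2(1+\|e_t\|)\big).\tag{9}$$
For large $t$, we have $\|e_t\|\le2\|y_t\|$ and $\|I-\alpha_tA\|\le1-c\alpha_t$ for some $c>0$. Also $\alpha_t/\alpha_{t+1}=1+o(\alpha_t)$. Induction therefore shows, for nonnegative sequences and any $c',p>0$, that
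$$u_{t+1}\le(1-c'\alpha_t)u_t+C\alpha_t^{p+1}\ \text{ for large }t\quad\Longrightarrow\quad u_t=O(\alpha_t^p).\tag{10}$$
Squaring (9) and applying (10) with $p=1$ gives $\mathbb E\|y_t\|^2+\mathbb E\|e_t\|^2=O(\alpha_t)$.

Let $\tilde y_0=0$ and $\tilde y_{t+1}=(I-\alpha_tA)\tilde y_t+\alpha_t\xi_t$. Subtracting this from (9), squaring and using Young's inequality, we may apply (10) with $p=2$. Thus $\mathbb E\|e_t-\tilde y_t\|^2=O(\alpha_t^2)$.

**The last iterate.** Write
$$\frac{\tilde y_T}{\sqrt{\alpha_T}}=\sum_{t<T}L_{t,T}\xi_t,\qquad L_{t,T}=\frac{\alpha_t}{\sqrt{\alpha_T}}\prod_{t<u<T}(I-\alpha_uA).$$
By (10), $\sum_t\|L_{t,T}\|^2=O(1)$ and $\sum_t\|L_{t,T}\|^4=O(\alpha_T)$. So the increments tend to zero uniformly. By (8), the conditional covariance differs by $o_P(1)$ from $S^{(T)}=\sum_tL_{t,T}\Gamma L_{t,T}^T$. The Lyapunov equation gives
$$S^{(T+1)}-S=(I-\alpha_TA)(S^{(T)}-S)(I-\alpha_TA)^T+o(\alpha_T).$$
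Hence $S^{(T)}\to S$, and the martingale central limit theorem applies.

**The average.** Dividing (9) by $\alpha_t$ and summing,
$$A\sum_{t<T}y_t=\sum_{t<T}\xi_t+\sum_{t<T}\frac{y_t-y_{t+1}}{\alpha_t}-\sum_{t<T}Z_te_t+O\Big(\sum_{t<T}\alpha_t(1+\|e_t\|)\Big).$$
The last three terms have $L^1$ norms $O(T^{\omega/2})$, $O(T^{(1-\omega)/2})$ and $O(T^{1-\omega})$. The first of these bounds uses summation by parts, and the second uses martingale orthogonality. All three are $o(\sqrt T)$, as is $\sum_{t<T}(e_t-y_t)$. Hence
$$\sqrt T(\bar\theta_T-\theta^*)=A^{-1}T^{-1/2}\sum_{t<T}\xi_t+o_P(1).\qquad∎$$

## B. Proof of Theorem 12

The step sizes satisfy $\alpha_1=1$ and (6) with $\eta=\epsilon/H$. Therefore
$$\kappa^{2(H-1)}\le\Big(1+\frac{\epsilon}{2H-\epsilon}\Big)^{2H-2}\le e^\epsilon,$$
and the first claim is Theorem 11 with $c_j=1/N$.

For the second claim, constants may depend on the problem and on $\epsilon$. Let $W_k$ and $\Pi_k$ be block diagonal with respect to the sets $I_y$, $y\in X_k$. The blocks of $W_k$ are $W$, and those of $\Pi_k$ replace each coordinate by the block average.

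Let $G_k$ be the vector of incremental targets in layer $k$, and let $\Delta_k$ be $G_k$ minus the vector of batch targets. Then $\Delta_H=0$ and
$$\Delta_k=(\lambda I+(1-\lambda)\Pi_{k+1})\Delta_{k+1}+(1-\lambda)(W_{k+1}-\Pi_{k+1})G_{k+1}.$$
For $x\in X_h$, let $a_h$ be the indicator vector of $I_x$, and let $a_{k+1}=(\lambda I+(1-\lambda)\Pi_{k+1})a_k$. These vectors lie in $[0,1]^n$, and
$$N(x)\big(\bar V(x)-\hat V_\lambda(x)\big)=(1-\lambda)\sum_{k=h}^{H-1}a_k^T(W_{k+1}-\Pi_{k+1})G_{k+1}.\tag{11}$$

Consider the block of a visited state $y\in X_{k+1}$, with $N=N(y)$. Let $g_j$ and $e_j$ be the errors of its targets and of its iterates. On this block, $(W_{k+1}-\Pi_{k+1})G_{k+1}$ has coordinates $w_j=e_j-N^{-1}\sum_lg_l$.

Condition on the data from layer $k+1$ onward, which determine $w$. The earlier parts of the episodes are then independent, and they are identically distributed within $I_y$. The construction of $a_k$ commutes with permutations of the episodes, so its coordinates $a(j)$ on this block are exchangeable. Since they lie in $[0,1]$, the conditional expectation of $(\sum_ja(j)w_j)^2$ is at most
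$$\sum_jw_j^2+\Big(\sum_jw_j\Big)^2\le\sum_je_j^2+2\Big(\sum_jw_j\Big)^2.\tag{12}$$

The squared norm $s_j$ of row $j$ of $W$ satisfies $s_1=1$ and $s_j=(1-\alpha_j)^2s_{j-1}+\alpha_j^2$. Condition (6) gives $(1-\alpha_j)\alpha_{j-1}\le\alpha_j$, so $s_j\le\alpha_j$ by induction. Theorem 11 now yields $\mathbb E[e_j^2\mid N]\le C/b_j$. The first term on the right of (12) thus has expectation $O(\sqrt n)$.

For the second term, we use $g_j-e_j=(b_j-1)(e_j-e_{j-1})$ and sum by parts:
$$\sum_jw_j=-(b_N-1)e_N+\sum_{j<N}(b_{j+1}-b_j)e_j .$$
Since $b_j\le b_{j+1}\le2b_j$, the $L^2$ norm of this sum given $N$ is at most
$$C\Big(\sqrt{b_N}+\sum_{j<N}\frac{b_{j+1}-b_j}{\sqrt{b_j}}\Big)\le C'\sqrt{b_N}=O(n^{1/4}).$$
There are at most $|X|$ blocks, so (11) has $L^2$ norm $O(n^{1/4})$. At a reachable state, $N(x)/n$ converges to a positive constant, and the claim follows. ∎

## C. Proof of Proposition 14

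Let $r$ be the vector of final rewards. After $n$ episodes, the TD and MC estimates at the first state are $(W^Hr)_n$ and $(Wr)_n$. Their mean squared errors are the squared norms of row $n$ of $W^H$ and of $W$.

For MC, the recursion for $s_j$ in Appendix B gives
$$b_js_j=\big(1-(2-\eta)\alpha_j+O(\alpha_j^2)\big)b_{j-1}s_{j-1}+\alpha_j .$$
Hence $b_ns_n\to1/(2-\eta)$, and $ns_n\to1/(\eta(2-\eta))$.

For TD, note that $W$ is a stochastic matrix. For $u\in(0,1)$,
$$\sum_{l\le uj}W(j,l)=\prod_{uj<l\le j}(1-\alpha_l)\longrightarrow u^{1/\eta}\qquad(j\to\infty).$$
Start a Markov chain with transition matrix $W$ at $n$. Its position after $H$ steps, divided by $n$, converges in law to $(U_1\cdots U_H)^\eta$, where the $U_l$ are independent and uniform on $(0,1)$. This limit has density
$$f(u)=\frac{(-\log u)^{H-1}u^{1/\eta-1}}{\eta^H(H-1)!}.$$
The step densities that equal $nW^H(n,l)$ on $((l-1)/n,l/n]$ converge weakly to $f$. By weak lower semicontinuity of the $L^2$ norm,
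$$\liminf_{n\to\infty}\ n\sum_lW^H(n,l)^2\ge\int_0^1f^2=\binom{2H-2}{H-1}\frac1{\eta(2-\eta)^{2H-1}} .$$
The ratio of the two errors therefore has limit inferior at least $\binom{2H-2}{H-1}(2-\eta)^{-2(H-1)}$. The claim follows from $\kappa=2/(2-\eta)$ and $\binom{2k}{k}\ge4^k/(2\sqrt k)$. ∎
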